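\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tD}{\tilde{\Delta}}
\newcommand{\hT}{\hat{\Theta}}
\newcommand{\alg}{\texttt{IR-LSS}}

\title{A short proof of the optimal rate of iterative clustering\\ in the Contextual Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the nodes of a network carry covariates, communities can be estimated by iterating a least squares fit to both kinds of data. Braun, Tyagi and Biernacki showed that such an algorithm attains the optimal misclustering exponent under the Contextual Symmetric Stochastic Block Model. We give a short proof of their theorem. In place of a node-by-node error analysis, we use one inequality per iteration: the new partition fits the data at least as well as the true one. It implies that each step after the first either halves the loss or returns a partition that nearly ties with the truth for an oracle criterion. A single exponential moment controls all such partitions. The proof allows more communities than the original one and also gives the rate in expectation.
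\end{abstract}

\section{Introduction}

In the Stochastic Block Model (SBM) of \citet{HLL}, a hidden partition of the nodes determines the edge probabilities of a random graph. The Contextual SBM \citep{DSMM} attaches to each node a Gaussian vector whose mean is determined by the same partition. It is a basic model for measuring how much side information helps in clustering.

For two communities, \citet{AFW} found the optimal error exponent. \citet{BTB} treated $K$ communities with an iterative least squares algorithm called \alg. Their main result (Theorem~2 of that paper) concerns the Contextual Symmetric SBM (CSSBM). It states that, starting from a rough partition, $O(\log n)$ iterations bring the misclustering rate down to $\exp(-(1+o(1))\tD^2)$, where $\tD^2$ is the sum of the information in the graph and in the covariates. Their Theorem~3 is a matching minimax lower bound. The proof of the upper bound is long, and our purpose is to replace it.

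\paragraph{Our contributions.}
\begin{itemize}
\item We prove the convergence theorem for the same algorithm, model and initialization condition. The argument consists of one matrix expansion (Lemma~\ref{lem:compare}) and one Chernoff bound (Lemma~\ref{lem:oracle}). The only outside results are standard concentration inequalities, stated in Appendix~\ref{app:noise}.
\item The condition $K^{1.5}/\Delta_{min}\to0$ is relaxed to $K/\Delta_{min}\to0$. We also bound the expected error, which is the quantity in the minimax lower bound.
\item We establish the success probability $1-n^{-\Omega(1)}$ stated by \citet{BTB}, whose argument gives $1-e^{-\tD}-n^{-\Omega(1)}$. The stated probability is false for certain sequences of models in which $\tD^2/\log n$ oscillates just above $1$. We identify these sequences and prove the statement for all the others.
\end{itemize}

\paragraph{Related work.}
The sharp analysis of Lloyd's algorithm goes back to \citet{LZ} and was turned into a general method by \citet{GZ}. One writes down the event that a given node receives a given wrong label, separates an ideal term from several error terms, and bounds each kind in its own norm. \citet{BTB} follow this method, with estimates adapted from \citet{HLWZ}, and \citet{BS} apply it to edge covariates. For the SBM without covariates and with fixed $K$, \citet{LWY} analyze variational EM by comparing node scores with oracle scores, and \citet{Zhou} reaches the oracle risk up to a constant by leave-one-out arguments. \citet{DFF} obtain the exact recovery threshold for general node attributes through the maximum likelihood estimator. These later results do not cover the iterates of \alg.

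Our tools come from the study of global optimizers. Comparing a minimizer with the truth is the classical basic inequality of least squares. \citet{FC18,FC19} use it for semidefinite relaxations. The first of these papers bounds the error of the relaxation by that of an oracle integer program, and our variable $\xi$ is an analogue of their oracle error. The union bound over partitions with the Chernoff parameter $1/2$ is the approach of \citet{ZZ} to penalized maximum likelihood. The weighted loss $l$ is taken from \citet{GZ} and \citet{BTB}, where perturbation bounds for the fitted parameters also appear. What we add is the observation that the global arguments apply to each iteration and make the nodewise decomposition unnecessary.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The matrix $[B,B']$ is obtained by placing $B$ and $B'$ side by side, $B_{i:}$ is the $i$th row of $B$, and $\one$ is an all-ones vector. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p',q'$ and on the constants implicit in \eqref{eq:assume} below. All statements are for $n$ large enough.

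\section{The statistical framework}

The nodes $[n]$ are divided into $K\ge2$ communities $\calC_1,\dots,\calC_K$ of size $m=n/K$, and $z\in[K]^n$ is the vector of true labels. For a partition $y\in[K]^n$, let $Z_y\in\{0,1\}^{n\times K}$ be its membership matrix, and let $W_y$ be $Z_y$ with each column divided by its sum. We put $Z=Z_z$ and $W=W_z=Z/m$.

\textbf{The graph} has a symmetric adjacency matrix $A$ whose entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $p_{ij}=\Pi_{z_iz_j}$. Here
\[
\Pi=(p-q)I_K+q\one\one^\top,\qquad p=p'\frac{\log n}{n},\qquad q=q'\frac{\log n}{n},
\]
for constants $p'>q'>0$. Let $E=A-\E A$.

\textbf{The covariates} are $X_i=\mu_{z_i}+g_i\in\R^d$, where the $g_i\sim\mathcal N(0,\sigma^2I_d)$ are independent of each other and of $A$. The variance is known, so we rescale to $\sigma=1$. In matrix form $X=ZM+G$, where $M$ has rows $\mu_k$ and $G$ has rows $g_i$.

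\textbf{The separation} of two communities is measured in two ways. Let
\[
\lambda(u,v)=\frac{m}{u-v}\log\frac{u(1-v)}{v(1-u)},\qquad \lambda=\lambda(p,q),\qquad \beta=\log\frac{p(1-q)}{q(1-p)},
\]
and for $a\ne b$ let
\[
\Delta^2(a,b)=\|\mu_a-\mu_b\|^2+2\lambda(p-q)^2,\qquad
\tD^2(a,b)=\tfrac18\|\mu_a-\mu_b\|^2+m(\sqrt p-\sqrt q)^2 .
\]
Their minima over $a\neq b$ are denoted by $\Delta^2=\Delta_{min}^2$ and $\tD^2$. We assume throughout that
\begin{equation}\label{eq:assume}
d=O(n),\qquad \tD^2\asymp\frac{\log n}{K},\qquad \eta:=\frac K\Delta\to0 .
\end{equation}
These are the hypotheses of \citet[Theorem~2]{BTB}, with $K$ in place of $K^{1.5}$ in the last one. The largest distance between the means is unrestricted. Since $q\asymp p-q\asymp p$, we have
\begin{equation}\label{eq:scales}
\beta\asymp1,\qquad \lambda\asymp m/p,\qquad \tD^2(a,b)\asymp\Delta^2(a,b),\qquad \Delta^2\asymp mp\asymp \log n/K .
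\end{equation}
In particular $K^3=o(\log n)$.

\textbf{The error} of a partition $y$ is measured by
\[
h(y)=|\{i:y_i\ne z_i\}|\qquad\text{and}\qquad l(y)=\sum_{i:\,y_i\ne z_i}\Delta^2(z_i,y_i)\ \ge\ \Delta^2h(y).
\]
The misclustering rate $r(y,z)$ is the minimum of $h(\pi\circ y)/n$ over the permutations $\pi$ of $[K]$.

\section{What does one iteration minimize?}

\subsection{The refinement mechanism}
Given the current partition $y$, \alg\ computes the class means $W_y^\top X$ and the edge densities $\Pi_y=W_y^\top AW_y$. It sets $\lambda_y=\lambda(p_y,q_y)$, where $p_y$ and $q_y$ are the averages of the diagonal and of the off-diagonal entries of $\Pi_y$. It then gives each node $i$ a label $k$ that minimizes
\[
\|X_i-(W_y^\top X)_{k:}\|^2+\lambda_y\|A_{i:}W_y-(\Pi_y)_{k:}\|^2 .
\]
Summing over the nodes, the iterates satisfy
\begin{equation}\label{eq:alg}
z^{(t+1)}\in\arg\min_{w\in[K]^n}Q_{z^{(t)}}(w),\qquad
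Q_y(w)=\|X-Z_wW_y^\top X\|_F^2+\lambda_y\|AW_y-Z_w\Pi_y\|_F^2 .
\end{equation}
Any convention may be used for ties, and for partitions $y$ at which $Q_y$ is undefined. Let
\[
\Lambda_y(w)=\tfrac12\big(Q_y(z)-Q_y(w)\big)
\]
be the gain of $w$ over the truth. The convergence proof uses only one consequence of \eqref{eq:alg}:
\begin{equation}\label{eq:basic}
\Lambda_{z^{(t)}}(z^{(t+1)})\ge0 .
\end{equation}

\subsection{The oracle criterion}
An oracle would use $Q(w)=\|X-Z_wM\|_F^2+\lambda\|AW-Z_w\Pi\|_F^2$. To treat the two sources of information together, define
\[
\Theta=[M,\ \sqrt\lambda(p-q)I_K],\qquad N=[G,\ \sqrt\lambda EW].
\]
The rows of $Z_w-Z$ sum to zero, so $(Z_w-Z)\Pi=(p-q)(Z_w-Z)$. Therefore $Q(w)=\|N-(Z_w-Z)\Theta\|_F^2$. Since $l(w)=\|(Z_w-Z)\Theta\|_F^2$, the oracle gain is
\begin{equation}\label{eq:oracle}
\Lambda(w):=\tfrac12\big(Q(z)-Q(w)\big)=\langle N,(Z_w-Z)\Theta\rangle-\tfrac12l(w).
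\end{equation}

\section{Theoretical analysis}

Section~\ref{sec:principle} bounds the error of the algorithm by a random variable that does not involve the iterates. Section~\ref{sec:rate} deduces the convergence theorem, and Section~\ref{sec:lower} shows that its condition on oscillating sequences is necessary. The lemmas are proved in the appendix.

\subsection{Analysis principle}\label{sec:principle}

Fix a constant $D\ge2$ such that $\tD^2\le D\log n$. We measure the quality of the current partition by
\[
\rho(y)=\sqrt{\frac{l(y)}{m\Delta^2}}+\sqrt{\frac Km}.
\]
Note that $h(y)\le\rho(y)^2m$ and $\sqrt{K/m}=K/\sqrt n\le\eta$. The first lemma compares the two gains.

\begin{lemma}\label{lem:compare}
There are constants $\rho_0,C_1>0$ and an event $\Omega$ of probability at least $1-n^{-D}$ on which $\|N\|\lesssim\sqrt n$ and the following holds. For all $y$ with $\rho(y)\le\rho_0$, the criterion $Q_y$ is well defined, and for all $w\in[K]^n$,
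\[
|\Lambda_y(w)-\Lambda(w)|\le C_1\Big((\rho(y)+\eta)\,l(w)+\rho(y)\sqrt{n\,l(w)}\Big).
\]
\end{lemma}

The second lemma concerns the partitions that nearly tie with the truth, or beat it, for the oracle. For a constant $\kappa>0$, let
\[
\calS=\{w\in[K]^n:\ h(w)\le\eta m,\ \ \Lambda(w)\ge-\kappa\eta\, l(w)\},\qquad \xi=\max_{w\in\calS}\frac{l(w)}{\Delta^2}.
\]
The set $\calS$ always contains $z$.

\begin{lemma}\label{lem:oracle}
For each $\kappa$ there is a constant $C$ such that $\log\E e^{\xi}\le n\exp(-(1-C\eta)\tD^2)$.
\end{lemma}

The algorithm eventually makes no more than $\xi$ errors.

\begin{theorem}\label{thm:path}
There are constants $\epsilon,\kappa>0$ such that, on $\Omega$, every run of \alg\ with $l(z^{(0)})\le\epsilon n\Delta^2/K$ satisfies $h(z^{(t)})\le\xi$ for all $t>\log_2n$.
\end{theorem}

\begin{proof}
Decrease $\rho_0$ so that $C_1(\rho_0+\eta)\le1/4$ for large $n$. Take $\epsilon=\rho_0^2/4$, which ensures $\rho(z^{(0)})\le\rho_0$. Suppose that $\rho(y)\le\rho_0$ and that one iteration takes $y$ to $w$. By \eqref{eq:basic} and Lemma~\ref{lem:compare},
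\begin{equation}\label{eq:key}
\Lambda(w)\ge-C_1\Big((\rho(y)+\eta)\,l(w)+\rho(y)\sqrt{n\,l(w)}\Big).
\end{equation}
We use this inequality twice.

\emph{One step gives a vanishing error rate.} The matrix $(Z_w-Z)\Theta$ has rank at most $K$, so its inner product with $N$ is at most $\|N\|\sqrt{K\,l(w)}$. Then \eqref{eq:oracle} and \eqref{eq:key} give $l(w)/4\lesssim\sqrt{Kn\,l(w)}$, that is, $l(w)\lesssim Kn=\eta^2m\Delta^2$. Hence, for a constant $C_2$,
\begin{equation}\label{eq:crude}
\rho(w)\le C_2\eta\le\rho_0\qquad\text{and}\qquad h(w)\le l(w)/\Delta^2\le\eta m .
\end{equation}
By induction, \eqref{eq:crude} holds for every $z^{(t)}$ with $t\ge1$.

\emph{Each later step halves the loss or lands in $\calS$.} Let $y=z^{(t)}$ and $w=z^{(t+1)}$ with $t\ge1$, and suppose that $l(w)>l(y)/2$. Then $w\neq z$, so $l(w)\ge\Delta^2$ and
\[
\rho(y)\sqrt n=\frac{\sqrt{K\,l(y)}}{\Delta}+K\le3\eta\sqrt{l(w)} .
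\]
Since $\rho(y)\le C_2\eta$, inequality \eqref{eq:key} shows that $w\in\calS$ for $\kappa=C_1(C_2+4)$. Thus
\[
l(z^{(t+1)})\le\max\big(l(z^{(t)})/2,\ \xi\Delta^2\big)\qquad\text{for all }t\ge1 .
\]
As $l(z^{(1)})\le n\Delta^2/2$, we obtain $h(z^{(t)})\le\max(2^{-t}n,\xi)$. The claim follows because $h(z^{(t)})$ is an integer and $\xi\ge0$.
\end{proof}

\subsection{Convergence guarantees for \alg\ under the CSSBM}\label{sec:rate}

Let $\bar r$ be the largest value of $r(z^{(t)},z)$ over all $t>\log_2n$ and all initial partitions with
\[
l(z^{(0)})\le\frac{\epsilon n\Delta_{min}^2}{K}.
\]
A bound on $\bar r$ applies in particular to initial partitions computed from the data.

\begin{theorem}\label{thm:main}
Under the CSSBM and \eqref{eq:assume}, there is a constant $C$ such that
\[
\E\bar r\le e^{-(1-C\eta)\tD^2}\qquad\text{and}\qquad
\Prob\Big(\bar r>e^{-(1-C\eta)\tD^2}+\frac{\log n}{n}\Big)\le\frac2n .
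\]
\end{theorem}

\begin{proof}
Let $\nu$ be the upper bound in Lemma~\ref{lem:oracle}. Jensen's inequality gives $\E\xi\le\nu$, and Markov's inequality gives $\Prob(\xi>\nu+\log n)\le1/n$. By Theorem~\ref{thm:path}, $\bar r\le\xi/n$ outside an event of probability at most $n^{-D}\le\min(1/n,e^{-\tD^2})$. This proves the second bound, and also $\E\bar r\le2\nu/n$. The factor $2$ is absorbed by increasing $C$, since $\eta\tD^2\asymp K\Delta\to\infty$.
\end{proof}

We now put the result in the form given by \citet[Theorem~2]{BTB}. Let $\alpha_n=\tD^2/\log n$. Call the sequence of models \emph{exceptional} if $(\alpha_n)$ has a limit point in $(1,1+\gamma)$ for every $\gamma>0$. This requires infinitely many distinct limit points. It does not happen if $\alpha_n$ converges (even to $1$), if $\limsup\alpha_n\le1$, or if $\liminf\alpha_n>1$.

\begin{corollary}\label{cor:btb}
Under the CSSBM and \eqref{eq:assume}, the bound
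\begin{equation}\label{eq:btb}
\bar r\le\exp\big(-(1+o(1))\tD^2\big)
\end{equation}
always holds with probability at least $1-e^{-\tD}$. Unless the sequence of models is exceptional, it holds with probability at least $1-n^{-\Omega(1)}$.
\end{corollary}

\begin{proof}
The first claim follows from $\Prob(\bar r>e^{\tD}\E\bar r)\le e^{-\tD}$. For the second, choose $\gamma>0$ such that $(\alpha_n)$ has no limit point in $(1,1+\gamma)$. Along the indices with $\alpha_n\ge1+\gamma/2$,
\[
\Prob(\bar r>0)\le n\,\E\bar r\le n^{-\gamma/2+o(1)} .
\]
Along the other indices $\alpha_n\le1+o(1)$. There $(\log n)/n\le\exp(-(1+o(1))\tD^2)$, and the second bound of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Lower bound on the failure probability}\label{sec:lower}

The next result is not used in the convergence proof. It shows that the exceptional sequences must be excluded.

\begin{proposition}\label{prop:lower}
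Suppose that $\alpha_n\to1+\gamma$ along a subsequence, where $0<\gamma<1$. Along this subsequence, with probability at least $n^{-\gamma-o(1)}$, no run of \alg\ has two consecutive iterates with misclustering rate zero.
\end{proposition}

\begin{remark}
Along such a subsequence the right side of \eqref{eq:btb} is smaller than $1/n$, so the bound demands that all late iterates be exact. For an exceptional sequence $\gamma$ can be taken arbitrarily small, and no failure probability $n^{-c}$ with fixed $c>0$ is possible, whatever the initialization. Corollary~\ref{cor:btb} therefore gives the statement of \citet{BTB} for every sequence of models for which that statement is true.
\end{remark}

\paragraph{Existing theoretical results.}
The proof of \citet{BTB} verifies three abstract conditions. It bounds three families of error terms indexed by a node and a label, using estimates of \citet{GZ} for their Gaussian parts, and it shrinks a tolerance $\delta^{(t)}$ along the iterations. Its ideal error contains empirical parameters, so a row and a column of $E$ must be removed to gain independence. Here the sum over nodes is taken first, which turns the error terms into matrix inner products. The crude bound \eqref{eq:crude} replaces the shrinking tolerances. Finally, the oracle gain \eqref{eq:oracle} is affine in the noise, so its exponential moment factorizes.

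\section{Future work}
We have considered only the symmetric model with logarithmic degrees. It would be useful to have a version of Lemma~\ref{lem:compare} for the variant \texttt{IR-LS} of \citet{BTB}, whose weights depend on the candidate label. Sparser graphs also require a new ingredient, since the bound $\|E\|\lesssim\sqrt{np}$ fails for them.

\appendix
\begin{center}
\Large\textbf{Supplementary Material}
\end{center}

Appendices~\ref{app:compare} and~\ref{app:oracle} prove the two lemmas, and Appendix~\ref{app:lower} proves Proposition~\ref{prop:lower}. Appendix~\ref{app:noise} contains the concentration bounds that define $\Omega$.

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Let $\Omega$ be the event of Lemma~\ref{lem:noise}, on which
\begin{equation}\label{eq:noise}
\|G\|\lesssim\sqrt n,\qquad \|E\|\lesssim\sqrt{np},\qquad \|W^\top EW\|_F\lesssim p\sqrt{K/m},\qquad \max_{i,k}|(GG^\top W)_{ik}|\lesssim K\Delta .
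\end{equation}
The rest of the proof is deterministic, and we use \eqref{eq:scales} without comment. First, $\|N\|\le\|G\|+\sqrt{\lambda/m}\,\|E\|\lesssim\sqrt n$. Write $\rho=\rho(y)$, take $\rho_0\le1/2$, and set
\[
\bar A=A-q\one\one^\top=(p-q)ZZ^\top+E .
\]
Since $\sqrt{np}\asymp\sqrt K\Delta\lesssim mp$, we have $\|\bar A\|\lesssim mp$.

\paragraph{The fitted weights.}
As $h(y)\le\rho^2m$, each class $\hat\calC_k$ of $y$ has at least $m/2$ nodes. Hence $\|W_y\|\le\sqrt{2/m}$ and
\[
\|W_y-W\|_F^2=\sum_k\frac{|\hat\calC_k\setminus\calC_k|+|\calC_k\setminus\hat\calC_k|}{m\,|\hat\calC_k|}\le\frac{4h(y)}{m^2}\le\frac{4\rho^2}{m}.
\]
It follows that
\[
\Pi_y-\Pi=(W_y-W)^\top\bar AW_y+W^\top\bar A(W_y-W)+W^\top EW
\]
has Frobenius norm $O(\rho p)$. Each of $p_y-p$ and $q_y-q$ is an average of at least $K$ entries of this matrix, so it is $O(\rho p/\sqrt K)$. Now
\[
\lambda(u,v)=m\int_0^1\frac{d\tau}{x_\tau(1-x_\tau)},\qquad x_\tau=\tau u+(1-\tau)v .
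\]
If $\rho_0$ is small enough, replacing $(p,q)$ by $(p_y,q_y)$ keeps $0<v<u<1$ and multiplies the integrand by $1+O(\rho/\sqrt K)$. Thus $\lambda_y$ is well defined and positive, and $|\sqrt{\lambda_y}-\sqrt\lambda|\lesssim\rho\sqrt{\lambda/K}$. Since $\|W\|_F=\sqrt{K/m}$, the matrix $V=\sqrt{\lambda_y}W_y-\sqrt\lambda W$ satisfies
\begin{equation}\label{eq:V}
\|V\|_F\lesssim\rho\sqrt{\lambda/m}\asymp\rho/\sqrt p .
\end{equation}

\paragraph{The fitted centers.}
Let $Y=[X,\sqrt{\lambda_y}\bar AW_y]$ and $\hT=W_y^\top Y$. Replacing $A$ by $\bar A$ subtracts $q$ from every entry of both $AW_y$ and $Z_w\Pi_y$, so $Q_y(w)=\|Y-Z_w\hT\|_F^2$. Using $W_y^\top Z_y=I_K$, we have $\hT=\Theta+[W^\top G,0]+F$, where
\[
F=\Big[W_y^\top(Z-Z_y)M+(W_y-W)^\top G,\ \ \sqrt{\lambda_y}(\Pi_y-\Pi)+(\sqrt{\lambda_y}-\sqrt\lambda)(p-q)I_K\Big].
\]
The bounds above and $\|(Z-Z_y)M\|_F^2\le l(y)$ give
\begin{equation}\label{eq:F}
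\|F\|_F\lesssim\sqrt{l(y)/m}+\rho\sqrt K+\rho\sqrt\lambda\,p\lesssim\rho\Delta .
\end{equation}
Moreover $Y=Z\Theta+N+[0,\bar AV]$, so
\[
Y-Z\hT=N+ZB+[0,EV],\qquad\text{where } B=\Theta-\hT+[0,(p-q)Z^\top V].
\]
We have $\|W^\top G\|\lesssim\sqrt K\le\eta\Delta$ and, by \eqref{eq:V}, $p\|Z^\top V\|_F\lesssim\rho\sqrt{mp}\asymp\rho\Delta$. Together with \eqref{eq:F}, this shows that
\begin{equation}\label{eq:rows}
\text{every row of $\hT-\Theta$ and of $B$ has norm }O((\rho+\eta)\Delta).
\end{equation}

\paragraph{Conclusion.}
Let $H=Z_w-Z$ and $s=\|H\Theta\|_F=\sqrt{l(w)}$. The matrix $H$ has $h(w)\le s^2/\Delta^2$ nonzero rows, each a difference of two standard basis vectors. By \eqref{eq:rows}, $\|H(\hT-\Theta)\|_F\lesssim(\rho+\eta)s$, and so $\|H\hT\|_F\lesssim s$. Expanding the square gives
\[
\Lambda_y(w)=\langle Y-Z\hT,H\hT\rangle-\tfrac12\|H\hT\|_F^2 .
\]
After subtracting \eqref{eq:oracle}, we are left with
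\begin{align*}
\Lambda_y(w)-\Lambda(w)={}&\langle GG^\top W,H\rangle+\langle N,HF\rangle+\langle ZB,H\hT\rangle+\langle[0,EV],H\hT\rangle\\
&+\tfrac12\big(\|H\Theta\|_F^2-\|H\hT\|_F^2\big).
\end{align*}
By \eqref{eq:noise}--\eqref{eq:rows}, these five terms satisfy
\begin{align*}
|\langle GG^\top W,H\rangle|&\lesssim K\Delta\,h(w)\le\eta s^2,\\
|\langle N,HF\rangle|&\le\|N\|\,\|H\|_F\|F\|_F\lesssim\rho\sqrt n\,s,\\
|\langle ZB,H\hT\rangle|&\le\sqrt{h(w)}\,\max_k\|B_{k:}\|\,\|H\hT\|_F\lesssim(\rho+\eta)s^2,\\
|\langle[0,EV],H\hT\rangle|&\le\|E\|\,\|V\|_F\|H\hT\|_F\lesssim\rho\sqrt n\,s,\\
\big|\|H\Theta\|_F^2-\|H\hT\|_F^2\big|&\lesssim s\,\|H(\hT-\Theta)\|_F\lesssim(\rho+\eta)s^2 .
\end{align*}
In the third line, only the rows where $H$ is nonzero contribute. Adding the five bounds proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

Fix $w$ with $h=h(w)\le\eta m$, and let $T=\{i:w_i\ne z_i\}$. Up to terms that do not depend on $k$, the quantity $\lambda\|A_{i:}W-\Pi_{k:}\|^2$ equals $-2\beta\sum_{j\in\calC_k}A_{ij}$. Therefore
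\begin{equation}\label{eq:explicit}
\tfrac12\Lambda(w)=\sum_{i\in T}\Big(\tfrac12\langle g_i,v_i\rangle-\tfrac14\|v_i\|^2\Big)+\sum_{i,j}c_{ij}A_{ij},
\end{equation}
where $v_i=\mu_{w_i}-\mu_{z_i}$ and $c_{ij}=\frac\beta2(\one_{\{z_j=w_i\}}-\one_{\{z_j=z_i\}})$. The two sums are independent. The exponential of the first has mean $\exp(-\sum_{i\in T}\|v_i\|^2/8)$. For the second, the inequality $\log\E e^{cA_{ij}}\le p_{ij}(e^c-1)$ gives
\begin{align*}
\log\E\exp\Big(\sum_{i,j}c_{ij}A_{ij}\Big)
&\le\sum_{i<j}p_{ij}(e^{c_{ij}+c_{ji}}-1)+\sum_ip_{ii}(e^{c_{ii}}-1)\\
&=\sum_{i,j}p_{ij}(e^{c_{ij}}-1)+\sum_{i<j}p_{ij}(e^{c_{ij}}-1)(e^{c_{ji}}-1)\\
&=hm\big(q(e^{\beta/2}-1)+p(e^{-\beta/2}-1)\big)+O(ph^2).
\end{align*}
The last line uses that $c_{ij}$ is bounded and vanishes for $i\notin T$. Since $e^{\beta/2}=\sqrt{p/q}\,(1+O(p))$, this expression equals $-hm(\sqrt p-\sqrt q)^2+O(hmp^2+ph^2)$. The remainder is $O(\eta hmp)=O(\eta\,l(w))$, because $p\le\eta$ and $h\le\eta m$. Hence
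\[
\log\E e^{\Lambda(w)/2}\le-\sum_{i\in T}\tD^2(z_i,w_i)+O(\eta\,l(w)).
\]
We also have $1/\Delta^2\le\eta$ and $l(w)\asymp\sum_{i\in T}\tD^2(z_i,w_i)\ge\tD^2h$. So by Markov's inequality, for a constant $C'$,
\[
e^{l(w)/\Delta^2}\,\Prob(w\in\calS)\le e^{(1+\kappa/2)\eta\,l(w)}\,\E e^{\Lambda(w)/2}\le x^{h(w)},\qquad x:=e^{-(1-C'\eta)\tD^2}.
\]
Partitions with $h(w)>\eta m$ never belong to $\calS$. Summing over $w$,
\[
\E e^\xi\le\sum_{w\in[K]^n}x^{h(w)}=(1+(K-1)x)^n\le e^{nKx}.
\]
Finally $K\le e^{K\Delta}=e^{\eta\Delta^2}$, so the factor $K$ is absorbed by increasing $C'$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Along the subsequence, $K$ is bounded and $\Delta^2\asymp mp\asymp\log n$. Choose $a\ne b$ such that $v=\mu_b-\mu_a$ has minimal norm, and a set $U\subset\calC_a$ of $\lceil n/\log^2n\rceil$ nodes. Put $k=\lceil m\sqrt{pq}\rceil$ and $k'=k+\lceil(\log n)^{3/4}\rceil$. Call $i\in U$ \emph{misleading} if $\langle g_i,v\rangle\ge\|v\|^2/2$ and $i$ has exactly $k$ neighbors in $\calC_a\setminus U$ and exactly $k'$ in $\calC_b$.

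These events are independent for different $i\in U$. By the Gaussian tail estimate and Stirling's formula, the logarithm of the probability of each is
\[
-\frac{\|v\|^2}{8}+\Big(k\log\frac{emp}{k}-mp\Big)+\Big(k\log\frac{emq}{k}-mq\Big)+o(\log n)=-\tD^2+o(\log n).
\]
A misleading node therefore exists with probability $n^{-\gamma+o(1)}$. The edges inside $U$ are independent of these events, so the first misleading node has no neighbor in $U$ with conditional probability $(1-p)^{|U|}\to1$. Since $\Prob(\Omega^c)\le n^{-2}$, all this occurs together with $\Omega$ with probability $n^{-\gamma+o(1)}$.

On this event, let $w$ be obtained from $z$ by moving that node to community $b$. Then $l(w)=\Delta^2$, and $\Lambda(w)\ge\beta(\log n)^{3/4}$ by \eqref{eq:explicit}. Lemma~\ref{lem:compare} with $y=z$ gives $|\Lambda_z(w)-\Lambda(w)|\lesssim K\Delta\lesssim\sqrt{\log n}$. Hence $Q_z(w)<Q_z(z)$, and an iteration started at $z$ returns some $z^+\ne z$. By \eqref{eq:crude}, $h(z^+)<m$, so $z^+$ is not a relabeling of $z$. The criterion in \eqref{eq:alg} is unchanged when the same permutation of labels is applied to $y$ and $w$. Thus any iterate with rate zero is followed by one with positive rate. \qed

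\section{Technical lemma}\label{app:noise}

\begin{lemma}\label{lem:noise}
The four bounds in \eqref{eq:noise} hold simultaneously with probability at least $1-n^{-D}$.
\end{lemma}

\begin{proof}
It suffices to show that each bound fails with probability $O(n^{-D-1})$.

\emph{Spectral norms.} An $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+u$ with probability at least $1-2e^{-u^2/2}$ \citep[Corollary~5.35]{Ver}. Taking $u=\sqrt n$ gives the first bound. Next, consider a graph with independent edges of probability at most $p$, where $np\ge c_0\log n$. For each $c>0$, its centered adjacency matrix has norm at most $C(c,c_0)\sqrt{np}$ with probability at least $1-n^{-c}$ \citep[Theorem~5.2]{LR}. Loops change the norm by at most $1$, so the second bound follows.

\emph{Block averages.} Bernstein's inequality states that a sum of independent centered variables, bounded by $b$ and of total variance at most $v$, exceeds $\sqrt{2vu}+bu$ with probability at most $e^{-u}$. Let $R\in\R^{K\times K}$ with $\|R\|_F=1$. After grouping $(i,j)$ with $(j,i)$, the sum $\langle R,Z^\top EZ\rangle=\sum_{i,j}R_{z_iz_j}E_{ij}$ is of this form with $b=2$ and $v=2pm^2$. With probability at least $1-n^{-D-2}$, it is therefore at most $O(m\sqrt{p\log n}+\log n)=O(mp\sqrt n)$. The unit sphere of $\R^{K\times K}$ has a $1/2$-net of at most $5^{K^2}\le n$ points \citep[Lemma~5.2]{Ver}, and $\|Z^\top EZ\|_F$ is at most twice the maximum of $\langle R,Z^\top EZ\rangle$ over the net. A union bound and division by $m^2$ give the third bound.

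\emph{Gaussian inner products.} Conditionally on $g_i$, the entry $(GG^\top W)_{ik}=m^{-1}\sum_{j\in\calC_k}\langle g_i,g_j\rangle$ is Gaussian, with mean and variance both in $[0,\|g_i\|^2/m]$. By a union bound over the $nK$ pairs $(i,k)$, with probability at least $1-n^{-D-1}$ we have for all of them
\[
|(GG^\top W)_{ik}|\lesssim\|g_i\|^2/m+\|g_i\|\sqrt{(\log n)/m}.
\]
When the first bound holds, $\|g_i\|\le\|G\|\lesssim\sqrt n$, and the right side is $O(K+\sqrt{K\log n})=O(K\Delta)$.
\end{proof}

\end{document}
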